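# How Many Control Laws Are Needed to Profit from Changes in Active Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the nominally active constraints are kept active after a parametric variation of size $\eta$, the optimality loss is $O(\eta^2)$. With $m$ marginally active constraints, this loss is removed by switching among $2^m$ active sets. This paper asks what fraction of it can be removed, without violating any constraint, by switching among only $N$ smooth control laws. We consider twice continuously differentiable programs with independent active constraint gradients and a strong second-order condition. The parameters are known to the controller, and the loss is averaged over a uniformly distributed direction of variation as $\eta\to0$. It is shown that, for $2\le N\le 2^m$, the fraction that can be guaranteed is, up to absolute constants, exactly $[1+\ln(m/\log_2N)]^{-2}$. The guarantee does not depend on the numbers of inputs and parameters or on conditioning. Thus one law recovers nothing, two laws always recover a fraction of order at least $1/\ln^2m$, and a fixed fraction can require exponentially many laws.

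Keywords: Real-time optimization; parametric nonlinear programs; marginally active constraints; switching; optimality loss; Gaussian width.

---

## 1. INTRODUCTION

A common way to counter uncertainty in real-time optimization (RTO) is to control the constraints that are active at the nominal optimum (Chachuat et al. [2008]). Deshpande et al. [2011] examine this practice when the optimal active set changes. They assume feasibility and obtain the same $O(\eta^2)$ loss for six choices of the enforced set, so that detecting the change does not matter at first order.

The value of detection therefore lies in the coefficient of $\eta^2$. When $m$ constraints are marginally active, this coefficient can grow in proportion to $m$, and full detection means choosing among up to $2^m$ laws. Suppose that the RTO layer may choose among only $N$ smooth laws, or equivalently has $\log_2N$ on/off switches. How much of the second-order loss can it recover while staying feasible? Under the regularity assumptions of Section 2, and on average over the direction of a small variation, we prove that the worst-case answer is

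$$
\Theta\!\left(\frac{1}{[\,1+\ln(m/\log_2N)\,]^{2}}\right),\qquad 2\le N\le 2^m .
$$

The freedom to use laws other than active-set strategies is essential. In a simple example, any $N$ enforced sets, each with the remaining inputs optimized, recover only $O(\ln N/m)$.

The local model that we use is classical (Jittorntrum [1984], Bonnans and Shapiro [2000]). Its exact solution is piecewise linear (Bemporad et al. [2002]), and switching between active sets can often be implemented with selectors (Krishnamoorthy and Skogestad [2020]). Smaller collections of laws or active sets have been obtained by fitting and sampling (Holaza et al. [2014], Misra et al. [2018], Zuliani and Açıkmeşe [2026]).

The closest guarantees come from two other areas. In robust optimization, choosing among prepared policies is called finite adaptability (Bertsimas and Caramanis [2010], Subramanyam et al. [2017], Kurtz [2024]). For two-stage covering problems, one affine policy can lose the square root of the dimension (Bertsimas and Goyal [2012]), and loses at most a logarithmic factor for nonnegative recourse and budgeted uncertainty (El Housni and Goyal [2018]). In statistics, projection estimators are within $O(\ln m)$ of minimax on symmetric polytopes defined by $m$ hyperplanes (Javanmard and Zhang [2012]). These results concern other performance criteria and need sign or symmetry conditions. We know of no earlier sharp trade-off between $N$ and $m$ for the present problem, even for $N=2$.

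Section 2 formulates the question and collects the lemmas. Section 3 proves the guarantee and shows that it cannot be improved. Section 4 compares active-set strategies with a two-law scheme, and Section 5 concludes.

## 2. SWITCHED INPUT ADAPTATION UNDER UNCERTAINTY

### 2.1 Problem Formulation and Assumptions

The plant is described by

$$
\min_{u}\ J(u,\theta)\quad\text{s.t.}\quad G_i(u,\theta)\le0,\quad i=1,\dots,n_G, \tag{1}
$$

with $\theta\in\mathbb R^n$. Let $u^*$ be a Karush-Kuhn-Tucker point for $\theta=\theta_0$. Its active constraints split into the strictly active set $\mathcal I^*$, with positive multipliers, and the marginally active set $\mathcal J^*$, with zero multipliers. Let $m=|\mathcal J^*|\ge1$. We assume throughout:

- **(A1)** $J$ and the $G_i$ are twice continuously differentiable.
- **(A2)** The $u$-gradients of the active constraints are linearly independent at $(u^*,\theta_0)$.
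- **(A3)** At this point, the $u$-Hessian of the Lagrangian is positive definite on the null space of $\partial G_{\mathcal I^*}/\partial u$.

Deshpande et al. [2011] assume uniqueness of the optimum instead of (A3). Uniqueness is not enough here: for $J=u^4-\theta u$, the optimum moves by order $|\theta|^{1/3}$.

The first lemma is a standard reduction to the slacks of the marginal constraints. All lemmas are proved in Appendix A.

*Lemma 1.* (Reduced problem). There are a positive definite $Q\in\mathbb R^{m\times m}$, a matrix $C\in\mathbb R^{m\times n}$ and a $C^1$ map $U(s,\theta)$ with $U(0,\theta_0)=u^*$ such that, near the nominal point and with $f(s,\theta)=J(U(s,\theta),\theta)$:

(a) At $u=U(s,\theta)$, one has $G_{\mathcal I^*}=0$ and $G_{\mathcal J^*}=-s$. This input is feasible exactly when $s\ge0$.

(b) Every feasible $u$ satisfies $J(u,\theta)\ge f(-G_{\mathcal J^*}(u,\theta),\theta)$.

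(c) $f$ is $C^2$, and $f(0,\theta)-f(s,\theta)=\varphi(s,\theta-\theta_0)+o(|s|^2+|\theta-\theta_0|^2)$, where

$$
\varphi(s,x)=\langle Cx,s\rangle-\tfrac12\|s\|^2,\qquad \|s\|^2=s^TQs .
$$

Here $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product, or the Frobenius ones for matrices.

### 2.2 Uncertainty Model and Recovered Loss

Let $\theta=\theta_0+\eta\xi$, with $\eta>0$ small and $\xi$ uniform on the unit sphere. The function $f(\cdot,\theta)$ is strongly convex near $0$ and has gradient $O(\eta)$ at $0$. Its minimizer $\tilde s$ over $s\ge0$ is therefore $O(\eta)$, and $\tilde u=U(\tilde s,\theta)$ is the perturbed local optimum. The optimality loss of an input $u$ is $\delta J(u)=J(u,\theta)-J(\tilde u,\theta)$.

The *holding law* $u^0(\theta)=U(0,\theta)$ keeps all nominally active constraints active and optimizes the remaining degrees of freedom. It is the best version of Strategy (i) of Deshpande et al. [2011]. By Lemma 1, uniformly in $\xi$,

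$$
\delta J(u^0)=\eta^2\max_{s\ge0}\varphi(s,\xi)+o(\eta^2). \tag{2}
$$

We assume $C\ne0$, since otherwise there is no second-order loss to recover.

*Definition 2.* (Recovered fraction). A *law* is a $C^1$ map $\theta\mapsto u(\theta)$ with $u(\theta_0)=u^*$. An *$N$-law scheme* is a list of $N$ laws, at least one of which is feasible at each $\theta$ near $\theta_0$. The scheme applies the cheapest feasible one, denoted $\hat u$. We let $\rho_N$ be the supremum, over all such schemes, of

$$
\limsup_{\eta\downarrow0}\left(1-\frac{\mathbb E\,\delta J(\hat u)}{\mathbb E\,\delta J(u^0)}\right).
$$

From now on, $x$ is a standard Gaussian vector in $\mathbb R^n$ and $\zeta$ is a standard Gaussian scalar. Define

$$
V=\mathbb E\max_{s\ge0}\varphi(s,x),\qquad
W_K=\sup_{A_1,\dots,A_K\in\mathbb R^{m\times n}}\mathbb E\max\big(\{0\}\cup\{\varphi(A_ix,x):A_ix\ge0\}\big).
$$

*Lemma 3.* (Reduction to linear laws). One has $\rho_1=0$, $\rho_{2^m}=1$, and $W_{N-1}\le V\rho_N\le W_N$ for $N\ge2$.

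### 2.3 Gaussian Estimates

Three published inequalities will be used.

- **(G1)** $\Pr(|\langle v_j,x\rangle|\le t\text{ for all }j)\ge\prod_j\Pr(|\langle v_j,x\rangle|\le t)$ for any vectors $v_1,\dots,v_m$ (Šidák [1967]).
- **(G2)** $\mathbb E\exp(\operatorname{dist}(x,F)^2/4)\le1/\Pr(x\in F)$ for every closed set $F$ (Maurey [1991]).
- **(G3)** A $\sigma$-Lipschitz function of $x$ has variance at most $\sigma^2$ (the Gaussian Poincaré inequality).

Introduce the compact convex set $T=\{C^Ts:s\ge0,\ \|s\|\le1\}$, which contains $0$, and put

$$
h(x)=\max_{y\in T}\langle y,x\rangle,\qquad w=\mathbb E\,h(x),\qquad\sigma=\max_{y\in T}|y| .
$$

The function $h$ is nonnegative and sublinear, and $w$ is the Gaussian width of $T$.

*Lemma 4.* (Laws of rank one). Let $P$ be an orthogonal projection on $\mathbb R^n$.

(a) $\mathbb E\,h(x)^2=2V\le8w^2$ and $\sigma\le2\sqrt{W_1}$.

(b) $\mathbb E\max_i\langle y_i,Px\rangle_+\le\sqrt{2W_K}$ for any $y_1,\dots,y_K\in T$.

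(c) If $P$ has rank at most $r$, then $\mathbb E\,h(Px)\le\min\{2\sqrt{rW_1},\ \sqrt{8W_{9^r}}\}$.

The next lemma is the source of the ratio $m/\log_2N$. It is a Gaussian variant of the entropy estimates of Carl and Pajor [1988], proved here by the relaxation method of Agmon [1954].

*Lemma 5.* (Covering). Let $1\le k\le m$ be an integer, $\ell=1+\ln(m/k)$ and $t=8\sqrt\ell$. Given $v_1,\dots,v_m$ with $|v_j|\le1$, let

$$
B=\{y:|\langle v_j,y\rangle|\le t\text{ for all }j\},\qquad \hat B=\{y:\operatorname{dist}(y,B)^2\le64k\}.
$$

Then $\Pr(x\notin\hat B)\le10^{-6}$, and $\hat B$ is covered by at most $e^{3k}$ translates of $2B$. One translate suffices if $k=1$.

## 3. LOSS RECOVERED WITH $N$ LAWS

In this section, $2\le N\le2^m$, and we write

$$
\nu=\log_2N,\qquad L=1+\ln(m/\nu).
$$

### 3.1 A Guarantee for Every Problem

*Theorem 6.* There is an absolute constant $c_1>0$ such that every problem (1) satisfying (A1)–(A3), with $m$ marginally active constraints and $C\ne0$, has

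$$
\rho_N\ge c_1/L^2 .
$$

The proof studies a convex program for a linear law that backs off from the marginal constraints. Feasible points of this program give switching schemes, while its dual bounds the total loss. The pairing of primal and dual linear rules follows Kuhn et al. [2011], and dual bounds on Gaussian width appear in Chandrasekaran et al. [2012]. Here the back-off is only of order $\sqrt L$, which can be too small for a single law to satisfy all $m$ constraints with appreciable probability. Lemma 5 repairs this on both the primal and the dual side.

Proof: Fix an integer $1\le k\le m$, take $\ell$ and $t$ from Lemma 5, and put $\beta=4t$. Let $K=1$ if $k=1$ and $K=9^{64k}$ otherwise, and write $W=W_K$. We first prove

$$
w\le2\cdot10^5\,\ell\sqrt W. \tag{3}
$$

Denote the rows of $A\in\mathbb R^{m\times n}$ by $a_j$. For symmetric $M\in\mathbb R^{n\times n}$, define

$$
\Phi(M)=\max_{(A,b)\in\mathcal D}\langle CM,A\rangle,\qquad
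\mathcal D=\{(A,b):|Q^{1/2}A|\le1,\ \|b\|\le1,\ \beta|a_j|\le b_j\text{ for all }j\}.
$$

Let $\mathcal M$ be the set of symmetric $M$ such that $0\preceq M\preceq I$ and $M+S\succeq I/8$ for some $S\succeq0$ with $\operatorname{tr}S\le4k$. Both $\mathcal D$ and $\mathcal M$ are compact and convex.

**Step 1: (Construction of Laws)** We show that for each $(A,b)\in\mathcal D$ there is $M\in\mathcal M$ with

$$
\langle CM,A\rangle\le5\sqrt W. \tag{4}
$$

Apply Lemma 5 with $v_j=a_j/|a_j|$, taking $v_j=0$ for a zero row. Let $\tau=x_1$ and $\Omega=\{\tau\ge1,\ x\in\hat B\}$. Since $\hat B$ is convex and contains $0$, we have $x/\tau\in\hat B$ on $\Omega$. Split $\Omega$ into cells $\Omega_i$ according to the first translate of $2B$ that contains $x/\tau$, and discard null cells. There are at most $\min\{K,e^{3k}\}$ cells. Let $1_i$ and $p_i$ be the indicator and probability of $\Omega_i$, and set

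$$
z_i=\frac{\mathbb E[\tau x1_i]}{\mathbb E[\tau^21_i]},\qquad
x'=\sum_i(x-\tau z_i)1_i,\qquad s=\tau b\,1_\Omega+Ax' .
$$

The point $z_i$ is a weighted mean of $x/\tau$ over $\Omega_i$, so it lies in the same translate of $2B$. Hence $x'\in4\tau B$ on $\Omega$, and there $s_j\ge\tau(b_j-\beta|a_j|)\ge0$. Thus $s$ is nonnegative, vanishes outside $\Omega$, and is linear in $x$ on each cell.

Let $M=\mathbb E[x'x'^T]$. Since $\mathbb E[\tau x'1_i]=0$,

$$
M=\mathbb E[x'x^T]=\mathbb E[xx^T1_\Omega]-S,\qquad S=\sum_i\mathbb E[\tau^21_i]\,z_iz_i^T .
$$

In particular $0\preceq M\preceq I$. The matrix $\mathbb E[xx^T1_{\{\tau\ge1\}}]$ is diagonal with entries at least $\Pr(\tau\ge1)>0.158$. Removing the event $x\notin\hat B$ lowers its quadratic form on unit vectors by at most $(3\cdot10^{-6})^{1/2}$, by Cauchy-Schwarz. So $M+S\succeq I/8$.

For a unit vector $v$, Cauchy-Schwarz and then Jensen's inequality with $\mathbb Ee^{\zeta^2/4}=\sqrt2$ give

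$$
\mathbb E[\tau^21_i]\,\langle v,z_i\rangle^2\le\mathbb E[\langle v,x\rangle^21_i]\le4p_i\ln(\sqrt2/p_i).
$$

Take $v$ along $z_i$ and sum over $i$. With $p=\sum_ip_i<0.16$, concavity yields

$$
\operatorname{tr}S\le4p\ln(\sqrt2\,e^{3k}/p)\le4(0.48k+0.35)\le4k .
$$

Hence $M\in\mathcal M$.

Next, $(\mathbb E\|s\|^2)^{1/2}\le\|b\|+|Q^{1/2}A|\le2$. Let $a=\mathbb E\langle Cx,s\rangle$. For every $\alpha\ge0$,

$$
W\ge\mathbb E\,\varphi(\alpha s,x)\ge\alpha a-2\alpha^2,
$$

so $a\le\sqrt{8W}$. Since $C^Tb\in T$, Lemma 4(a) gives

$$
\langle CM,A\rangle=a-\mathbb E[\tau1_\Omega\langle C^Tb,x\rangle]\le\sqrt{8W}+\sigma\le5\sqrt W .
$$

**Step 2: (Removal of a Small Subspace)** By (4) and the minimax theorem, some $M_0\in\mathcal M$ has $\Phi(M_0)\le5\sqrt W$. Let $P$ be the spectral projection of $M_0$ for the eigenvalues at least $1/16$, and let $P_0=I-P$. If $S$ certifies that $M_0\in\mathcal M$, then

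$$
\tfrac1{16}\operatorname{rank}P_0\le\operatorname{tr}(P_0S)\le4k .
$$

So $P_0$ has rank at most $64k$. Use the first bound of Lemma 4(c) if $k=1$ and the second otherwise:

$$
\mathbb E\,h(P_0x)\le16\sqrt W. \tag{5}
$$

Write $P=M_0R$ with $R$ symmetric and of operator norm at most $16$. If $(A,b)\in\mathcal D$, then $(AR/16,b)\in\mathcal D$ and $\langle CP,A\rangle=\langle CM_0,AR\rangle$. Therefore

$$
\Phi(P)\le80\sqrt W. \tag{6}
$$

**Step 3: (Construction of Multipliers)** Consider the cone of pairs $(\Lambda,\mu)$ whose rows satisfy $|\lambda_j|\le\beta\mu_j$. The infimum of $\langle\Lambda,A\rangle+\langle\mu,b\rangle$ over this cone is $0$ if $\beta|a_j|\le b_j$ for all $j$, and is $-\infty$ otherwise. The minimax theorem, applied with the compact set $\{|Q^{1/2}A|\le1,\ \|b\|\le1\}$, gives

$$
\Phi(P)=\min_{|\lambda_j|\le\beta\mu_j}\ |Q^{-1/2}(CP+\Lambda)|+|Q^{-1/2}\mu| .
$$

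Fix a minimizer, which exists by coercivity. Apply Lemma 5 anew with $v_j=\lambda_j/|\lambda_j|$, or $0$ for a zero row. For $y\in4B$ we have $\Lambda y+\beta^2\mu\ge0$. Adding this vector to $CPy$ cannot decrease the inner product with any $s\ge0$, so

$$
h(Py)\le|Q^{-1/2}(CP+\Lambda)y|+\beta^2|Q^{-1/2}\mu|,\qquad y\in4B. \tag{7}
$$

Split $\hat B$ into at most $K$ cells, each within a translate of $2B$, and ignore null cells. Let $\bar z_i$ be the conditional mean of $x$ on cell $i$. Put $x''=x-\bar z_i$ on that cell and $x''=0$ outside $\hat B$. Then $\pm x''\in4B$ and $\mathbb E[x''x''^T]\preceq I$, so (7) gives

$$
\mathbb E\,h(\pm Px'')\le\beta^2\Phi(P).
$$

Choose $y_i\in T$ with $\langle y_i,P\bar z_i\rangle=h(P\bar z_i)$. On cell $i$,

$$
h(Px)\le h(P\bar z_i)+h(Px'')\le\langle y_i,Px\rangle+h(-Px'')+h(Px'').
$$

By Jensen's inequality, $\mathbb E\,h(Px)^2\le\mathbb E\,h(x)^2\le8w^2$. The event $x\notin\hat B$ therefore contributes at most $w/100$ to $\mathbb E\,h(Px)$. With Lemma 4(b),

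$$
\mathbb E\,h(Px)\le\sqrt{2W}+2\beta^2\Phi(P)+w/100. \tag{8}
$$

Since $w\le\mathbb E\,h(P_0x)+\mathbb E\,h(Px)$ and $\beta^2=1024\ell$, inequalities (5), (6) and (8) prove (3).

**Step 4: (Choice of $k$)** Take $k=1$ if $\nu<420$, and $k=\lfloor\nu/210\rfloor$ otherwise. Then $k\le m$, and $K\le N-1$ because $9^{64}<2^{210}$. Also $k\ge\nu/420$, so $\ell\le L+\ln420\le8L$. Lemmas 3 and 4(a) and inequality (3) give

$$
\rho_N\ge\frac{W}{4w^2}\ge\frac{c_1}{L^2}.\qquad\square
$$

### 3.2 A Problem for Which the Guarantee Is Sharp

Let $\mathbf 1\in\mathbb R^m$ be the vector of ones. For $d\ge1$ and $u,\theta\in\mathbb R^m$, consider

$$
\min_{u\ge0}\ \tfrac12|u|^2+\frac d{2m}\langle\mathbf 1,u\rangle^2-\langle\theta,u\rangle,\qquad\theta_0=0. \tag{9}
$$

All $m$ constraints are marginally active at $u^*=0$, and (A1)–(A3) hold. Here $s=u$, $C=I$ and $Q=I+(d/m)\mathbf 1\mathbf 1^T$.

The second term charges for total slack. The optimum spends its slack on the few largest components of $\theta$. A linear law, in contrast, must spend most of it on back-off, as the next lemma shows.

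*Lemma 7.* (Limits of one law). In problem (9), suppose that $d\ge7$ and $\kappa:=m/d^{10}\ge1$. Define $t>1$ by $\Pr(\zeta>t)=1/d$. For every affine map $s(x)=b+Ax$, the set

$$
\Omega=\Big\{x:\ |x|\le2\sqrt m,\ \ s(x)\ge0,\ \ \varphi(s(x),x)\ge\frac{41m}{dt^2}\Big\}
$$

has Gaussian probability at most $e^{-\kappa}$.

*Theorem 8.* There is an absolute constant $c_2$ such that problem (9) with $d=(m/\nu)^{1/11}$ has

$$
\rho_N\le c_2/L^2 .
$$

Proof: If $d<7$, then $L=1+11\ln d<23$, and the claim follows from $\rho_N\le1$. Let $d\ge7$, so that $\kappa=d\nu\ge1$, and take $t$ from Lemma 7. The elementary bounds $e^{-3t^2}\le\Pr(\zeta>t)\le t^{-2}$ for $t\ge1$ give

$$
t^2\le d,\qquad L\le34t^2 .
$$

To bound $V$ from below, take $s_j=t/3$ if $x_j>t$ and $s_j=0$ otherwise. Then

$$
\mathbb E\langle x,s\rangle\ge\frac{t^2m}{3d},\qquad
\mathbb E\|s\|^2\le\frac{t^2}9\Big(\frac{2m}d+1\Big)\le\frac{t^2m}{3d}.
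$$

Hence $V\ge t^2m/(6d)$.

To bound $W_N$ from above, apply Lemma 7 to each of the $N$ maps. Since $\varphi(s,x)\le|x|^2/2$, a union bound gives

$$
W_N\le\frac{41m}{dt^2}+2mNe^{-\kappa}+\mathbb E\big[\tfrac12|x|^21_{\{|x|^2>4m\}}\big].
$$

Here $Ne^{-\kappa}\le e^{\nu(1-d)}\le d^{-2}$. When $|x|^2>4m$, we have $|x|^2/2\le2(|x|^2-m)^2/(9m)$, so the last term is at most $4/9\le m/d^2$. Thus $W_N\le44m/(dt^2)$, and Lemma 3 yields

$$
\rho_N\le\frac{264}{t^4}\le\frac{264\cdot34^2}{L^2}.\qquad\square
$$

**Remark:** The two theorems can be read as a count of switches. To guarantee a fraction $0<\rho\le c_1$ on every problem covered by Theorem 6, it suffices that $\nu\ge m\exp(1-\sqrt{c_1/\rho})$, and it is necessary that $\nu\ge m\exp(1-\sqrt{c_2/\rho})$. In particular, going from one switch to $m^{0.99}$ switches improves the worst-case fraction by only a constant factor.

## 4. ILLUSTRATIVE EXAMPLE

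Consider the decoupled problem

$$
\min_{u\ge0}\ \tfrac12|u-\theta|^2,\qquad u,\theta\in\mathbb R^m,\quad\theta_0=0,
$$

for which $Q=C=I$ and $V=m/4$.

### 4.1 Switching Among Active Sets

An active-set strategy releases a set $R$ of constraints, enforces the others, and optimizes the free inputs. It sets $u_R=\theta_R$, is feasible when $\theta_R\ge0$, and saves $|\theta_R|^2/2$ relative to the holding law. Since $\mathbb Ee^{3\zeta^2/8}=2$,

$$
\mathbb E\big[e^{3|x_R|^2/8}1_{\{x_R\ge0\}}\big]=1\qquad\text{for every }R .
$$

The saving $g(x)$ of a scheme made of $N$ such strategies therefore satisfies $\mathbb Ee^{3g/4}\le N$. By Jensen's inequality, its recovered fraction is at most

$$
\frac{16\ln N}{3m}. \tag{10}
$$

### 4.2 Switching Between Two Laws

Put $\tau=\langle\mathbf 1,x\rangle/\sqrt m$, $x^\perp=x-\tau\mathbf 1/\sqrt m$ and $\beta=\sqrt{2\ln m}$. Combine the holding law with the linear law

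$$
u(x)=\frac{0.4}{\beta^2}\,(x^\perp+\beta\tau\mathbf 1).
$$

This law is feasible when $\tau\ge1$ and $\min_jx_j^\perp\ge-\beta$. The second condition fails with probability at most $m\Pr(\zeta>\beta)$, which tends to $0$ as $m\to\infty$. Direct substitution gives

$$
\frac{\beta^2}m\varphi(u(x),x)=0.4-0.08\tau^2+o(1),
$$

with an error that tends to $0$ in mean square. Moreover, $\mathbb E[(0.4-0.08\tau^2)1_{\{\tau\ge1\}}]>0.031$. For large $m$, the two laws thus recover a fraction of at least $0.06/\ln m$. By (10), matching this with active-set strategies takes at least $\exp(m/(100\ln m))$ of them.

## 5. CONCLUSIONS

Under (A1)–(A3), the fraction of the average second-order loss that $N$ smooth laws can be guaranteed to recover is of exact order $[1+\ln(m/\log_2N)]^{-2}$ for $2\le N\le2^m$. A single switch already comes within a factor $O(\ln^2m)$ of full detection. Coming within a constant factor can take a number of switches proportional to $m$. When switches are scarce, a law that releases many constraints gently can be far more useful than a law that is optimal for one active set.

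The analysis has limitations. It is local, it assumes that the parameters are known, and it counts laws rather than the effort of choosing among them. The constants have not been optimized and are too loose for numerical design. The sharp constants, and the exact worst-case fraction for schemes restricted to active-set strategies, are left open.

## Appendix A. PROOF OF LEMMAS

**Proof of Lemma 1:** By (A2), the functions $r=-G_{\mathcal I^*}$ and $s=-G_{\mathcal J^*}$ can be completed by linear functions $v$ of $u-u^*$ so that $(r,s,v,\theta)$ are local $C^2$ coordinates. In a small box, feasibility means $r\ge0$ and $s\ge0$.

Let $F(r,s,v,\theta)$ be the cost in these coordinates. At the nominal point, $F_r$ is the vector of positive multipliers, while $F_s=0$ and $F_v=0$. On $r=0$ the cost equals the nominal Lagrangian, which is stationary at $u^*$. By (A3), the Hessian of $F$ in $(s,v)$ is therefore positive definite.

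The implicit function theorem gives a $C^1$ local minimizer $v(s,\theta)$ of $F(0,s,\cdot,\theta)$. Let $U(s,\theta)$ be the input with coordinates $(0,s,v(s,\theta))$. This gives (a). Claim (b) follows from $F_r>0$ and convexity in $v$.

The gradient of $f$ is $(F_s,F_\theta)$ evaluated along a $C^1$ map, so $f$ is $C^2$. Taylor's formula gives (c) with $C=-f_{s\theta}$ and $Q=f_{ss}$ at the nominal point. The matrix $Q$ is a Schur complement of a positive definite matrix, hence positive definite. $\square$

**Proof of Lemma 3:** The integrands defining $V$ and $W_K$ are positively homogeneous of degree two. Their Gaussian means are thus $n$ times their means on the sphere. By (2), $\mathbb E\,\delta J(u^0)=\eta^2V/n+o(\eta^2)$.

Given $A_1,\dots,A_{N-1}$, use $u^0$ together with the laws $U(A_i(\theta-\theta_0),\theta)$. Lemma 1(a) and (c) give $V\rho_N\ge W_{N-1}$.

Conversely, take any scheme $u_1,\dots,u_N$, and let $A_i$ be the derivative of $-G_{\mathcal J^*}(u_i(\theta),\theta)$ at $\theta_0$. Fix $\xi$. If $A_i\xi$ has a negative entry, law $i$ is infeasible for small $\eta$. Whenever law $i$ is feasible, Lemma 1(b) and (c) bound its saving over $u^0$ by $\eta^2\varphi(A_i\xi,\xi)+o(\eta^2)$. The savings divided by $\eta^2$ are uniformly bounded above, so Fatou's lemma gives $V\rho_N\le W_N$.

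For $N=1$, feasibility forces $A_1\xi\ge0$ for all $\xi$. Then $A_1=0$, so no law improves on $u^0$ at second order and $\rho_1=0$.

Finally, if the maximizer of $\varphi(\cdot,x)$ over $s\ge0$ has support $R\neq\emptyset$, then $s_R=Q_{RR}^{-1}(Cx)_R$. Hence $W_{2^m-1}=V$ and $\rho_{2^m}=1$. $\square$

**Proof of Lemma 4:** Maximizing along rays gives $\max_{s\ge0}\varphi(s,x)=h(x)^2/2$. The function $h$ is $\sigma$-Lipschitz. Since $0\in T$, we also have $w\ge\sigma\,\mathbb E\zeta_+=\sigma/\sqrt{2\pi}$. By (G3),

$$
2V=\mathbb E\,h(x)^2\le w^2+\sigma^2\le8w^2 .
$$

Write $y_i=C^Ts_i$ with $s_i\ge0$ and $\|s_i\|\le1$, and let $A_i=s_iy_i^T$. When $\langle y_i,x\rangle\ge0$, we have $A_ix\ge0$ and $\varphi(A_ix,x)\ge\langle y_i,x\rangle^2/2$. Hence

$$
2W_K\ge\mathbb E\max_i\langle y_i,x\rangle_+^2 .
$$

Taking $K=1$ and $|y_1|=\sigma$ completes (a). Jensen's inequality, conditionally on $Px$, and Cauchy-Schwarz give (b).

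The first bound in (c) follows from $h(Px)\le\sigma|Px|$. For the second, $D=PT-PT$ is the unit ball of a norm on a space of dimension at most $r$, and it contains $PT$. Take a maximal family $Py_i\in PT$ with mutual distances above $1/4$ in this norm. The sets $Py_i+D/8$ are disjoint and lie in $9D/8$, so there are at most $9^r$ of them. By maximality,

$$
h(Px)\le\max_i\langle y_i,Px\rangle+\tfrac14\big(h(Px)+h(-Px)\big).
$$

Take expectations and apply (b). $\square$

**Proof of Lemma 5:** Since $\Pr(|\zeta|>t)\le e^{-t^2/2}\le k/(em)$, (G1) gives

$$
\Pr(x\in B)\ge\big(1-k/(em)\big)^m\ge e^{-k}.
$$

By (G2) and Markov's inequality, $\Pr(x\notin\hat B)\le e^{k-16k}<10^{-6}$.

Start from $y\in\hat B$. As long as $\langle v,y\rangle>2t$ for some $v\in\{\pm v_j\}$, replace $y$ by $y-tv$. For every $q\in B$,

$$
|y-tv-q|^2\le|y-q|^2-2t\langle v,y-q\rangle+t^2<|y-q|^2-t^2 .
$$

Each step lowers the squared distance to $B$ by more than $64\ell$. The process therefore ends in $2B$ after fewer than $k/\ell$ steps.

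Let $r$ be the largest integer below $k/\ell$. If $r=0$, which includes the case $k=1$, then $\hat B\subset2B$. Otherwise, the number of possible total displacements is at most

$$
\binom{2m+r}{r}\le\Big(\frac{3em}r\Big)^r\le\Big(\frac{3em\ell}k\Big)^{k/\ell}=e^k(3\ell)^{k/\ell}\le e^{3k}.\qquad\square
$$

**Proof of Lemma 7:** Suppose that $\Pr(x\in\Omega)>e^{-\kappa}$. Put $D=d^2$, and note that $\kappa\le m/D^2$. On $\Omega$ we have $|s|^2/2\le\langle x,s\rangle$, so $|s|\le4\sqrt m$.

**Step 1: (Freezing the Steep Directions)** Let $\Pi$ project onto the right singular vectors of $A$ with singular value above $D$, and let $r$ be its rank. Then $\hat A=A(I-\Pi)$ has operator norm at most $D$. Gaussian integration in singular coordinates gives

$$
e^{-\kappa-8m/D^2}\le\mathbb E\,e^{-|b+Ax|^2/(2D^2)}\le\det(I+A^TA/D^2)^{-1/2}\le2^{-r/2}.
$$

Since $\mathbb E\,e^{|\Pi x|^2/4}=2^{r/2}$, it follows that

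$$
\Pr(|\Pi x|>8\sqrt m/D)\le2^{r/2}e^{-16m/D^2}\le e^{-7\kappa}\le e^{-\kappa}/2 .
$$

By Fubini's theorem, there is $p$ in the range of $\Pi$, with $|p|\le8\sqrt m/D$, such that the compact set $F=\{y\in\ker\Pi:p+y\in\Omega\}$ has Gaussian measure at least $e^{-\kappa}/2$ in $\ker\Pi$.

Let $y$ be standard Gaussian in $\ker\Pi$, and let $\hat y$ be a measurably chosen nearest point of $F$. By (G2) and Jensen's inequality,

$$
\mathbb E|y-\hat y|^2\le4(\kappa+\ln2)\le8\kappa .
$$

Write $s=s(p+y)$, $\hat s=s(p+\hat y)$ and $\varepsilon=\sqrt{8\kappa m}$. Then $\hat s\ge0$ and $|s-\hat s|\le D|y-\hat y|$, so

$$
\sum_j\mathbb E|s_j-\hat s_j|\le D\varepsilon. \tag{A.1}
$$

**Step 2: (Feasibility Forces Back-off)** Let $\hat a_j$ be the rows of $\hat A$. The variable $s_j$ is Gaussian with standard deviation $|\hat a_j|$. Since $\hat s_j\ge0$, the inequality $\hat s_j-s_j\ge t|\hat a_j|-\mathbb Es_j$ holds with probability at least $1/d$. Hence

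$$
t|\hat a_j|\le\mathbb Es_j+d\,\mathbb E|s_j-\hat s_j|\le\mathbb E\hat s_j+(d+1)\,\mathbb E|s_j-\hat s_j| .
$$

Let $X=\mathbb E\langle\mathbf 1,\hat s\rangle$. Summing over $j$ and using (A.1) and $t>1$ gives

$$
\operatorname{tr}\hat A\le\sum_j|\hat a_j|\le X/t+(d+1)D\varepsilon. \tag{A.2}
$$

**Step 3: (Back-off Limits the Saving)** Decompose

$$
\langle p+\hat y,\hat s\rangle=\langle p,\hat s\rangle+\langle\hat y-y,\hat s\rangle+\langle y,\hat s-s\rangle+\langle y,s\rangle .
$$

The expectations of the first three terms are at most $32m/D$, $4\varepsilon$ and $D\varepsilon$, and that of the last is $\operatorname{tr}\hat A$. Also $\mathbb E\|\hat s\|^2\ge dX^2/m$. Since $p+\hat y\in\Omega$, (A.2) gives

$$
\frac{41m}{dt^2}\le\frac Xt-\frac{dX^2}{2m}+\frac{32m}{d^2}+\big(4+(d+2)d^2\big)\varepsilon\le\frac m{2dt^2}+\frac{38m}{d^2}.
$$

The last inequality maximizes over $X$ and uses $\varepsilon=\sqrt8\,m/d^5$ and $4+(d+2)d^2\le2d^3$. Chebyshev's inequality gives $t^2\le d$, so the right-hand side is below $41m/(dt^2)$, a contradiction. $\square$
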